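# A Short Proof of the Bootstrap Central Limit Theorem in Nonparametric Regression without an Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Politis [12] state that the bootstrapped Nadaraya–Watson estimator, centered at its bootstrap mean, is asymptotically normal under four resampling schemes. We give one elementary proof for all four, based on counting observations in a sliding window. It uses only continuity and second moments. For the Local and the Limit Model-free bootstrap, nothing is added to the hypotheses of [12]. For the Model-free bootstrap we require a kernel that is positive at the origin, and for its predictive version also a growth condition on the largest response. Counterexamples show that the statement in [12] is false if these additions are omitted.

**Keywords and phrases:** Local Bootstrap, Model-free Bootstrap, Nadaraya–Watson Estimator, Local Ranks, Quantile Coupling.

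## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of a pair $(X,Y)$ of real random variables, where $X$ has density $f$. No equation linking $Y$ to $X$ is assumed. Write $m(x)=E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. The Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$ is

$$\hat m(x)=\frac{\sum_i Y_iK((X_i-x)/h)}{\sum_i K((X_i-x)/h)}.$$

The Local bootstrap (LB) of Shi [10] keeps the regressors and draws a new response $Y_i^*$ at each $X_i$. So do the Model-free (MF), Limit Model-free (LMF) and Predictive Model-free (PMF) bootstraps of Politis [9]. Let $\hat m^*$ be the estimator computed from the pairs $(X_i,Y_i^*)$, and let $P^*$ and $E^*$ be conditional on the data. The main theorem of Wang and Politis [12, Theorem 5.4] asserts that, for all four methods,

$$T^*:=\sqrt{nh}\,\{\hat m^*(x)-E^*\hat m^*(x)\}\xrightarrow{d}N(0,\tau^2)\ \text{ in probability},\qquad \tau^2=\frac{\sigma^2(x)}{f(x)}\int K^2. \tag{1.1}$$

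Their argument is the only one we know for this theorem; related procedures for time series are studied in [8, 13]. It passes through an almost sure uniform rate for the estimated conditional distribution function (CDF), equicontinuity of estimated quantile functions, rates for three bootstrap moments, and Lyapunov's condition. We replace these steps by two observations.

**(i) The bulk.** In every method, $Y_i^*$ has CDF $G\circ F_i$, where $F_i$ estimates the conditional CDF at $X_i$ and $G$ is nearly uniform. Pointwise consistency and dominated convergence then suffice, and estimated quantiles need not be analyzed.

**(ii) The tails.** A window containing $N$ regressors gives each of them a denominator of order at least $N$. Also, the largest of any $r$ responses in the window has local rank at least $r$. Integrating these facts over the position of the window controls the bootstrap tails for every data set.

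The tools have well-known ancestors. The final coupling is the Mallows distance argument of Bickel and Freedman [1], used in kernel regression by Härdle and Bowman [3]. The bound on the weights is a version of the covering argument of Stone [11] and Devroye and Wagner [2]. The rank count is the usual reason that rank-based p-values are valid; see Harrison [4] for weighted ranks, and Hore and Barber [5] for randomly centered windows. Splitting a kernel integral into near and far parts is Bochner's argument [7].

Section 2 lists the assumptions. Sections 3 and 4 define the methods and state the lemmas. Section 5 contains the theorem and Section 6 the counterexamples. Proofs are collected in the Appendix.

**Remark 1.1.** For MF and PMF we prove (1.1) under hypotheses not listed in [12]: $K(0)>0$ for both, and Assumption E below for PMF. Theorem 6.1 shows that the unrestricted assertion is false for both methods. We do not reprove the auxiliary rates of [12], and we consider only the centering in (1.1).

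## 2. Assumptions and problem set up

Let $D_z(y)=P(Y\le y|X=z)$. The point $x$ is fixed throughout.

**Assumption A for $X$:** $f$ is bounded. It is positive and continuous on an open set $\mathcal X$ with $x\in\mathcal X$ and $P(X\in\mathcal X)=1$.

**Assumption B for $Y$:**

(i) $EY^2<\infty$, and $E(Y^2|X=z)$ is finite and continuous on $\mathcal X$;

(ii) $D_z(y)$ is separately continuous in $y$ and in $z\in\mathcal X$.

**Assumption C for the kernel:** $K$ is a symmetric, bounded, Lipschitz probability density with $\int u^2K(u)\,du<\infty$.

**Assumption D for the smoothing parameters:**

(i) $h\to0$ and $nh\to\infty$;

(ii) smoothing in $y$, where used, has bandwidth $h_0\to0$ and employs a continuous CDF $\Lambda$ with finite variance and $0<\Lambda(0)<1$, strictly increasing on $\{0<\Lambda<1\}$.

**Remark 2.1.** Assumptions A–C and D(i) follow from those of [12]. There $f$ has a Lipschitz derivative and is therefore bounded, so we may take $\mathcal X=\{f>0\}$. Moreover, $m^2+\sigma^2$ is continuous and $D_z(y)$ is differentiable. Assumption D(ii) makes explicit the set-up of [12], whose Lemma 4.6 uses the $O(h_0^2)$ bias expansion for a centered $\Lambda$ with finite variance.

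The letters $c,C$ denote positive constants that do not depend on $n$, the data, or the truncation level $M$. We write $\|\cdot\|$ for the supremum norm, and put

$$\xi_i=\frac{X_i-x}{h},\qquad k_i=K(\xi_i),\qquad b_i=\frac{k_i^2}{nh},\qquad \hat f=\frac1{nh}\sum_ik_i .$$

Then, on the event $\hat f>0$, whose probability tends to one,

$$T^*=\hat f^{-1}\sum_i\sqrt{b_i}\,(Y_i^*-E^*Y_i^*). \tag{2.1}$$

Fix $\delta>0$ with $[x-\delta,x+\delta]\subset\mathcal X$. Tails are measured by

$$g_M(y)=(|y|-M)_+^2,\qquad \rho(M)=Eg_M(Y)+\sup_{|z-x|\le\delta}E[g_M(Y)|X=z].$$

**Lemma 2.2.** *Under Assumptions A–D:*

*(a) If $z_n\to z\in\mathcal X$, $l\in\{1,2\}$ and $-\infty<y\le\infty$, then*

$$\frac1{nh}\sum_jK^l\Big(\frac{X_j-z_n}{h}\Big)1\{Y_j\le y\}\xrightarrow{P}f(z)D_z(y)\int K^l.$$

*In particular, $\hat f\xrightarrow{P}f(x)$ and $\sum_ib_i\xrightarrow{P}f(x)\int K^2$.*

*(b) $\rho(M)\to0$ as $M\to\infty$.*

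*(c) The envelope $\bar K(u)=\sup_{|v-u|\le1}K(v)$ is integrable, and $(1+|u|)\bar K(u)$ is bounded.*

## 3. Local Bootstrap

Put

$$K_{ij}=K(\xi_j-\xi_i),\quad S_i=\sum_jK_{ij},\quad w_{ij}=\frac{K_{ij}}{S_i},\quad \hat D_i(y)=\sum_jw_{ij}1\{Y_j\le y\}.$$

LB draws the $Y_i^*$ independently from the CDFs $\hat D_i$. If a denominator at $X_i$ vanishes, all weight is given to the $i$th pair. This can occur only when $K(0)=0$ or, in the next section, when that pair is deleted.

**Lemma 3.1.** *Under Assumptions A–D, for every $\epsilon>0$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\Big(\sum_ib_i\int g_M\,d\hat D_i>\epsilon\Big)=0. \tag{3.1}$$

## 4. Model-free Bootstrap

The smoothed version of $\hat D_i$ is

$$\tilde D_i(y)=\sum_jw_{ij}\,\Lambda\Big(\frac{y-Y_j}{h_0}\Big).$$

A superscript $(i)$ means that the $i$th pair is deleted and the weights are renormalized. Take either $F_i=\hat D_i$ for all $i$, or $F_i=\tilde D_i$ for all $i$; our results cover both choices. The methods draw $u_1^*,\dots,u_n^*$ i.i.d. from a CDF $G$ on $[0,1]$ and set $Y_i^*=F_i^{-1}(u_i^*)$.

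- **LMF.** $G$ is uniform. With $F_i=\hat D_i$ this is LB, as observed in [12].
- **MF.** $G$ is the empirical CDF of $U_i=\tilde D_i(Y_i)$, $i=1,\dots,n$.
- **PMF.** $G$ is the empirical CDF of $U_i=\tilde D_i^{(i)}(Y_i)$, $i=1,\dots,n$.

Here $F^{-1}(u)=\inf\{y:F(y)\ge u\}$ for $u>0$. At zero, $\hat D_i^{-1}(0)=\min_jY_j$, and $\tilde D_i^{-1}(0)$ is the left endpoint of the support of $\tilde D_i$. By the definition of the inverse, the bootstrap CDF of $Y_i^*$ is

$$F_i^*(y)=G(F_i(y))\qquad\text{for } y\ge F_i^{-1}(0). \tag{4.1}$$

For smaller $y$, both $F_i^*(y)$ and $F_i(y)$ vanish.

**Lemma 4.1.** *Under Assumptions A–D, each of the four methods satisfies*

$$\sum_ib_i\|F_i^*-D_x\|\xrightarrow{P}0.$$

Let $\lambda_n$ be the Lebesgue measure of $\bigcup_i[X_i-h,X_i+h]$. Set $\pi_n=0$ for MF and $\pi_n=\lambda_n/(nh)$ for PMF.

**Lemma 4.2.** *Suppose that Assumptions C and D hold and $K(0)>0$. For MF and PMF, every data set, and every $t\in[0,1]$,*

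$$G(t)+1-G(1-t)\le C(t+\pi_n).$$

The following assumption makes the term $\pi_n$ harmless.

**Assumption E, for PMF only:** $\lambda_n(1+\max_iY_i^2)/(nh)\xrightarrow{P}0$.

**Remark 4.3.** Assumption E holds for every design when $Y$ is bounded, since $\lambda_n\le2R+2h+2h\,\#\{i:|X_i|>R\}$ for all $R>0$. It also holds if $E|X|^q+E|Y|^p<\infty$ for some $p,q>0$ with $n^{1/q+2/p}=O(nh)$, because then $\lambda_n=o_P(n^{1/q})$ and $\max_iY_i^2=o_P(n^{2/p})$. In particular, it holds in the simulation models of [12] whenever $h\asymp n^{-\gamma}$ with $0<\gamma<1$.

## 5. Main Results

Let $\Phi$ and $\phi$ be the standard normal CDF and density.

**Theorem 5.1.** *Suppose that Assumptions A–D hold and that the method is one of the following:*

*(a) LB or LMF;*

*(b) MF, with $K(0)>0$;*

*(c) PMF, with $K(0)>0$ and Assumption E.*

*Then*

$$\sup_u\big|P^*(T^*\le u)-\Phi(u/\tau)\big|\xrightarrow{P}0\qquad\text{and}\qquad \mathrm{Var}^*(T^*)\xrightarrow{P}\tau^2.$$

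**Remark 5.2.** Confidence intervals follow in the usual way. Suppose in addition that $\sqrt{nh}\{\hat m(x)-\mu_n\}\xrightarrow{d}N(0,\tau^2)$ for some constants $\mu_n$. The case $\mu_n=m(x)$ is the familiar one of undersmoothing [6]. By Pólya's theorem, the Kolmogorov distance between the law of this root and the bootstrap law of $T^*$ tends to zero in probability. If $q^*$ is the bootstrap quantile function of $T^*$, Slutsky's lemma shows that

$$\Big[\hat m(x)-\frac{q^*(1-\alpha/2)}{\sqrt{nh}},\ \hat m(x)-\frac{q^*(\alpha/2)}{\sqrt{nh}}\Big]$$

covers $\mu_n$ with probability tending to $1-\alpha$.

**Remark 5.3.** The proofs also apply to PMF with no smoothing in $y$, that is, with $U_i=\hat D_i^{(i)}(Y_i)$ and $F_i=\hat D_i$. In Lemma 4.2 one then uses that the responses are almost surely distinct.

## 6. The Role of the Additional Conditions

An isolated observation whose own weight is removed can receive a value $U_j$ extremely close to 0 or 1. Resampling carries that value to the neighborhood of $x$, where it becomes an extreme response. This can destroy the normal limit.

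**Theorem 6.1.** *Let $X$ and $Y$ be independent Student variables with $1/20$ and $7$ degrees of freedom, respectively. Take $x=0$, $h=n^{-1/4}$, $h_0=h^2$ and $\Lambda=\Phi$. Use either PMF with $K=\phi$, or MF with $K(u)=u^2\phi(u)$. Then, for both choices of $F_i$,*

$$\min_{0\le t\le1}\big|E^*e^{\mathrm{i}tT^*}\big|\xrightarrow{P}0.$$

*Consequently (1.1) fails, and no change of centering restores it.*

These examples satisfy all of Assumptions A–D of [12], including undersmoothing. Indeed, the densities are positive and smooth with bounded derivatives, the conditional law of $Y$ does not depend on $X$, and $EY^6<\infty$.

## 7. Appendix: Proofs

### 7.1. The central limit theorem

**Proof of Lemma 2.2.**

(a) The mean is $\int K^l(u)f(z_n+hu)D_{z_n+hu}(y)\,du$, which tends to the stated limit by dominated convergence. The variance is $O(1/(nh))$.

(b) We have $g_M(y)\le y^2-\min(y^2,M^2)$. By Assumption B, the conditional mean of the right side is continuous in $z$, and it decreases to zero as $M\to\infty$. Dini's theorem handles the supremum in $\rho(M)$, and dominated convergence handles $Eg_M(Y)$.

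(c) As $K$ is bounded and Lipschitz, $K\ge K(v)/2$ on an interval around $v$ of length $cK(v)\le1$. Hence

$$(1+u^2)\bar K(u)^2\le C\int_{|v-u|\le2}(1+v^2)K(v)\,dv.$$

The right side is bounded and integrable in $u$. The Cauchy–Schwarz inequality then gives $\int\bar K<\infty$. ∎

**Sliding windows.** When $K(0)>0$, choose $a\in(0,1]$ with $K\ge c$ on $[-2a,2a]$, and put $W_s=\{i:|\xi_i-s|\le a\}$. Each index belongs to $W_s$ for a set of $s$ of measure $2a$. For $i\in W_s$,

$$k_i\le\bar K(s),\qquad c\,1\{j\in W_s\}\le K_{ij}\le\bar K(\xi_j-s). \tag{7.1}$$

**Proof of Lemma 3.1.**

Suppose $K(0)>0$; kernels vanishing at the origin are treated in Section 7.2. By (7.1), $S_i\ge c|W_s|$ for $i\in W_s$. Therefore

$$\sum_ik_iw_{ij}=\frac1{2a}\int\sum_{i\in W_s}\frac{k_iK_{ij}}{S_i}\,ds\le C\int\bar K(s)\bar K(\xi_j-s)\,ds=:CL(\xi_j).$$

By Lemma 2.2(c) and $|u|\le|s|+|u-s|$, the function $L$ is integrable and $|u|L(u)$ is bounded. Since $b_i\le Ck_i/(nh)$,

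$$E\sum_ib_i\int g_M\,d\hat D_i\le\frac Ch\,E[L(\xi_1)g_M(Y_1)]\le C\rho(M).$$

For the last inequality, use $EL(\xi_1)\le Ch$ on $\{|X_1-x|\le\delta\}$, and $L(\xi_1)\le Ch$ on its complement. Markov's inequality and Lemma 2.2(b) finish the proof. ∎

**Proof of Lemma 4.1.**

Let $z_n\to z\in\mathcal X$, and condition on $X_1=z_n$. A single pair changes the sums in Lemma 2.2(a) by $O(1/(nh))$. Thus $\hat D_1$ and $\hat D_1^{(1)}$ converge pointwise to $D_z$ in probability, and hence uniformly, because $D_z$ is a continuous CDF. The smoothed estimators are their convolutions with $\Lambda(\cdot/h_0)$, so they have the same uniform limit. For each of these four estimators $F$, we obtain

$$E\big[\|F-D_z\|\,\big|\,X_1=z_n\big]\to0. \tag{7.2}$$

We apply (7.2) twice, each time with dominated convergence. Taking $z_n=x+hu$ gives

$$E\sum_ib_i\|F_i-D_x\|=\int K^2(u)f(x+hu)\,E\big[\|F_1-D_x\|\,\big|\,X_1=x+hu\big]\,du\to0.$$

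Taking $z_n=z$ and integrating against $f(z)$ gives, for MF and PMF,

$$E\,\frac1n\sum_i|U_i-D_{X_i}(Y_i)|\to0.$$

The $D_{X_i}(Y_i)$ are i.i.d. uniform, so $\sup_{t\in[0,1]}|G(t)-t|\xrightarrow{P}0$. For LB and LMF this supremum is zero. Finally, $\sum_ib_i=O_P(1)$, and (4.1) gives

$$\|F_i^*-D_x\|\le\sup_{t\in[0,1]}|G(t)-t|+\|F_i-D_x\|.\qquad∎$$

**Proof of Lemma 4.2.**

Let $r_s$ be the number of $i\in W_s$ with $U_i\le t$. If $r_s\ge1$, choose among these indices one, say $i$, with the largest response. For MF, (7.1) gives

$$t\ge U_i=\sum_jw_{ij}\Lambda\Big(\frac{Y_i-Y_j}{h_0}\Big)\ge\frac{c\,\Lambda(0)\,r_s}{\sum_j\bar K(\xi_j-s)}.$$

Hence

$$2an\,G(t)=\int r_s\,ds\le Ct\sum_j\int\bar K(\xi_j-s)\,ds\le Cnt.$$

For PMF the term $j=i$ is missing, so the first display holds with $r_s-1$ in place of $r_s$. This adds at most $\int1\{W_s\ne\emptyset\}\,ds\le\lambda_n/h$ to the second display.

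The indices with $1-U_i\le t$ are counted in the same way, using the smallest response and $1-\Lambda(0)$. ∎

**Proof of Theorem 5.1.**

*Step 1: (3.1) holds with $F_i^*$ in place of $\hat D_i$.* Since $g_M(y+e)\le2g_M(y)+2e^2$,

$$\int g_M\,dF_i\le2\int g_M\,d\hat D_i+Ch_0^2.$$

Thus (3.1) holds for $F_i$. This settles LB and LMF, where $F_i^*=F_i$. For any CDF $F$,

$$\int g_M\,dF=2\int_M^\infty(y-M)\{F(-y)+1-F(y)\}\,dy.$$

For MF, (4.1) and Lemma 4.2 therefore give $\int g_M\,dF_i^*\le C\int g_M\,dF_i$, as required.

For PMF, put $B=\max_j|Y_j|$. We claim that $|Y_i^*|\le3B+C$, which is clear when $F_i=\hat D_i$. For $F_i=\tilde D_i$, note that

$$\tilde D_i(-3B)\le\Lambda(-2B/h_0)\le U_j\le\Lambda(2B/h_0)\le\tilde D_i(3B).$$

This gives $Y_i^*\le3B$. If $\Lambda>0$ everywhere, strict monotonicity also gives $Y_i^*\ge-3B$. Otherwise the support of $\tilde D_i$ is bounded below by $-B-Ch_0$. The claim follows, and the tail formula now yields

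$$\int g_M\,dF_i^*\le C\int g_M\,dF_i+C\pi_n(1+B^2).$$

The last term is $o_P(1)$ by Assumption E.

*Step 2: coupling.* Let $V_i$ be i.i.d. uniform and independent of the data. Realize $Y_i^*$ as $(F_i^*)^{-1}(V_i)$, and put $Z_i=D_x^{-1}(V_i)$. After clipping to $[-M,M]$, these two variables differ by at most $2M$, and their mean absolute difference is $\int_{-M}^M|F_i^*-D_x|$. Clipping moves a number $y$ by $g_M(y)^{1/2}$. Consequently,

$$E^*(Y_i^*-Z_i)^2\le12M^2\|F_i^*-D_x\|+3\int g_M\,dF_i^*+3\rho(M).$$

Multiply by $b_i$, sum, and let $n\to\infty$ and then $M\to\infty$. Lemma 4.1, Step 1 and Lemma 2.2 give $\sum_ib_iE^*(Y_i^*-Z_i)^2\xrightarrow{P}0$.

Put $T^\circ=\hat f^{-1}\sum_i\sqrt{b_i}\,(Z_i-m(x))$. By (2.1) and conditional independence,

$$E^*(T^*-T^\circ)^2\le\hat f^{-2}\sum_ib_iE^*(Y_i^*-Z_i)^2\xrightarrow{P}0. \tag{7.3}$$

The $Z_i$ are i.i.d. with a fixed continuous law of variance $\sigma^2(x)>0$. Also $\max_ib_i\le C/(nh)\to0$, and

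$$\mathrm{Var}^*(T^\circ)=\sigma^2(x)\hat f^{-2}\sum_ib_i\xrightarrow{P}\tau^2.$$

Apply Lindeberg's theorem along subsequences on which $\hat f$ and $\sum_ib_i$ converge almost surely. It gives $T^\circ\xrightarrow{d}N(0,\tau^2)$ in probability. By (7.3), the limit law and the limit variance pass to $T^*$. Pólya's theorem gives uniformity in $u$. ∎

### 7.2. Kernels vanishing at the origin

This subsection is needed only to include such kernels in Theorem 5.1(a).

**Proof of Lemma 3.1 when $K(0)=0$.**

Partition the line into intervals $I_l$ of length $\delta$ centered at $x+l\delta$, $l\in\mathbb Z$. Put $\theta_i=k_i/(k_i+S_i)$, with $0/0=0$. We first show that, uniformly in $l$,

$$E\sum_{X_i\in I_l}\theta_i\le C,\qquad E\,\#\{i:X_i\in I_0,\ \theta_i>1/2\}\to0. \tag{7.4}$$

Let $c_0>0$ be the minimum of $f$ on $[x-\delta,x+\delta]$. Let the $\eta_j$ be i.i.d., each equal with probability $c_0\delta$ to $K((V-x)/h)$, where $V$ is uniform on $I_l$, and otherwise equal to zero. For $z\in I_l$, the reflected variable $x+z-X_j$ has density at least $c_0$ on $I_l$. By symmetry of $K$, given $X_1=z$, the sum $S_1$ thus stochastically dominates $\eta_2+\dots+\eta_n$. For nondecreasing $\psi$ with $\psi(0)=0$, it follows that

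$$E\sum_{X_i\in I_l}\psi(\theta_i)\le\frac{\|f\|}{c_0}\,E\sum_i\psi\Big(\frac{\eta_i}{\sum_j\eta_j}\Big).$$

The choice $\psi(t)=t$ gives the first part of (7.4). For $\psi(t)=1\{t>1/2\}$, the right side is at most $CP(\sum_j\eta_j<2\|K\|)$. When $l=0$ this tends to zero, since $\sum_j\eta_j$ has mean of order $nh$ and variance $O(nh)$.

Now divide the terms of $(nh)^{-1}\sum_{i,j}k_i^2w_{ij}g_M(Y_j)$ into three groups.

1. Terms with $|X_j-x|\le\delta$ have total expectation at most $C\rho(M)$, by conditioning on the regressors.

2. Consider terms with $\theta_i>1/2$. With probability tending to one, none has $X_i\in I_0$. For $X_i\in I_l$ with $l\ne0$, we have $k_i\le Ch/|l|$. Thus (7.4) gives $\sum_ik_i^21\{\theta_i>1/2\}=O_P(h^2)$. Since $\max_jY_j^2=O_P(n)$, these terms total $O_P(h)$.

3. The remaining terms satisfy $k_i^2w_{ij}\le2\theta_ik_iK_{ij}$. One of $|X_i-x|$ and $|X_j-X_i|$ exceeds $\delta/2$. So, for $X_i\in I_l$ and $X_j\in I_{l'}$, Lemma 2.2(c) gives
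$$k_iK_{ij}\le\frac{Ch}{(1+|l|)(1+|l-l'|)}.$$
The sum of these bounds over $l$ is at most $Ch$. Deleting the $j$th pair can only increase $\theta_i$ for $i\ne j$, and makes it independent of that pair. By (7.4) for $n-1$ observations, these terms have total expectation at most $CEg_M(Y)\le C\rho(M)$.

Markov's inequality gives (3.1). ∎

### 7.3. The counterexamples

**Proof of Theorem 6.1.**

In both examples, the $j$th pair has weight zero in $U_j$. All assertions about the data below hold with probability tending to one.

*Many $U_j$ are extreme.* Since $f(z)\asymp z^{-21/20}$ as $z\to\infty$, at least $cn^{9/10}$ regressors exceed $n^2$. None of them has another regressor within distance 1, because the expected number of such pairs is $O(n^2n^{-1/10}n^{-21/10})=o(1)$.

Group these regressors into disjoint consecutive triples. By independence of $X$ and $Y$, in at least $cn^{9/10}$ triples the middle response $Y_j$ exceeds the other two by at least 1. If $d\ge1$ is the distance from such an $X_j$ to its nearest neighbor, all regressors outside its triple are at distance at least $d+1$. For large $n$, both kernels satisfy $K(v/h)/K(d/h)\le4e^{-1/(2h^2)}$ whenever $v\ge d+1$. Hence

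$$1-U_j\le\Phi(-1/h_0)+4ne^{-1/(2h^2)}<n^{-2}.$$

It follows that $1-G(1-n^{-2})\ge cn^{-1/10}$.

*They produce large responses near $x$.* Some index $j$ has $\xi_j\in[3,4]$ and $Y_j>n^{1/10}$, since the number of such indices is binomial with mean of order $n^{3/4-7/10}\to\infty$. For every $i$ with $\xi_i\in[1,2]$, we then have $w_{ij}\ge c/n$, and so $1-F_i(n^{1/10})\ge c/(2n)$. By (4.1),

$$P^*(Y_i^*>n^{1/10})\ge cn^{-1/10}.$$

There are at least $cnh$ such indices $i$, each with $b_i\ge c/(nh)$. By Lemma 4.1, all but $o_P(nh)$ of them also satisfy $P^*(Y_i^*\le0)\ge1/4$.

*The limit is destroyed.* Let $Y_i^{**}$ be a conditionally independent copy of $Y_i^*$, and put $\zeta_i=\hat f^{-1}\sqrt{b_i}\,(Y_i^*-Y_i^{**})$. The preceding bounds give

$$\sum_iE^*\min(\zeta_i^2,1)\ge c\,nh\cdot n^{-1/10}\cdot\frac{n^{1/5}}{nh}=cn^{1/10}.$$

Moreover,

$$|E^*e^{\mathrm{i}tT^*}|^2=\prod_iE^*\cos(t\zeta_i)\le\exp\Big\{-\sum_iE^*(1-\cos t\zeta_i)\Big\},$$

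and $\int_0^1(1-\cos t\zeta)\,dt\ge c\min(\zeta^2,1)$. Thus $|E^*e^{\mathrm{i}tT^*}|^2\le\exp(-cn^{1/10})$ for some $t\in[0,1]$.

Convergence to a normal law would force uniform convergence on $[0,1]$ to a characteristic function without zeros. Recentering does not change the modulus, so the last assertion follows. ∎
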